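# Exact deployments of an unreliable sensor network with sublinearly many packet drops

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines optimal positions for $n$ sensors on a segment when the packets of $r$ of them, chosen uniformly at random, are lost. The cost is the expected covering radius of the remaining sensors. Closed-form minimizers were known for $r\le 1$ and for $n-r\le 3$. For large even $n$, we show that equispaced pairs are optimal if $2\le r\le(8n)^{1/4}-C$ and are not optimal if $r\ge(8n)^{1/4}+C$, where $C$ is an absolute constant. For all sufficiently large $n$, we give the unique minimizer in closed form for each fixed $r\ge2$, and for $r=\lfloor n^\kappa\rfloor$ with each fixed $\kappa\in(0,1)$ other than $1/4$ and $1/2,2/3,3/4,\dots$. In the second case, the minimizer is either the pair configuration or a grid whose ends are rounded to the numerical semigroup generated by two consecutive integers. These grids disprove the clustering conjecture of Cortés.

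## 1. Introduction

A network that loses measurements can protect itself by placing several sensors at one location. This makes the location more reliable but reduces the number of locations sampled. We study how much of this redundancy is optimal as the number of losses grows.

A total of $n$ sensors is placed on a segment, and a uniformly random set of $k$ of them reaches a fusion center. The goal is to minimize the expected largest distance from a point of the segment to the nearest of these $k$ sensors. We write $r=n-k$ for the number of dropped packets, and we look for exact minimizers.

*Literature review.* The problem is due to Cortés [1]. It builds on the disk-covering problem [2] and on its role in spatial estimation [3]. Cortés showed that the cost is convex on sorted configurations and gave minimizers for $k\in\{1,2,3,n-1,n\}$. In particular, equispaced pairs are optimal when $n$ is even and $r=1$. He conjectured [1, Remark 5.8] that, for every $k$, the minimizers consist of clusters located as the same number of reliable sensors would be.

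The closest later work is by Frasca, Garin, Gerencsér, and Hendrickx [4]; see also [5]. For independent failures, they formulate the problem as a linear program and solve it for failure probabilities sufficiently close to $0$ or $1$. They prove that equal spacing is exactly optimal on a circle and asymptotically optimal on a segment, and they extend near-optimality to the model of [1]. We use the convex, piecewise linear structure identified in [1, 4], and the result on the circle motivates the equispaced middle part of our configurations. To our knowledge, no closed-form family of minimizers has been published for $4\le k\le n-2$.

*Statement of contributions.* We find the minimizer, and prove that it is unique up to relabeling, in the ranges of Table 1. We also locate, to within an additive constant, the number of drops beyond which pairs are never optimal. The configuration $P^{(t)}$ has clusters of sizes $t,t-1,\dots,2$ near each endpoint and single sensors elsewhere. It contradicts the conjecture of [1] for every large $n$. The transition ranges between the rows of the table, and the case of $r$ proportional to $n$, are not solved here.

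| Network size | Number of drops | Minimizer |
|---|---|---|
| $n$ even | $2\le r\le(8n)^{1/4}-C$ | equispaced pairs |
| $n$ even | $((8+\varepsilon)n)^{1/4}\le r\le c\sqrt n$ | $P^{(2)}$ |
| $n$ odd | $r\ge2$ and $r^42^r\le cn$ | two interlaced grids |
| $n$ odd | $C\log n\le r\le c\sqrt n$ | $P^{(2)}$ |
| any parity | $C(n^{t-2}\log n)^{1/(t-1)}\le r\le cn^{1-1/t}$, with $t\ge3$ fixed | $P^{(t)}$ |

Table 1: Exact minimizers for large $n$. The positive constants $c,C$ and the required size of $n$ depend at most on $t$ and $\varepsilon>0$.

*Organization.* Section 2 collects facts on random subsets and semigroups. Section 3 defines the cost and the candidate configurations. Section 4 derives an optimality criterion, which Section 5 applies to prove the results. Section 6 lists the remaining questions.

## 2. Preliminaries

We write $z^+=\max\{z,0\}$, $z^-=\max\{-z,0\}$, and $\mathbb E[X;\mathcal A]=\mathbb E[X1_{\mathcal A}]$.

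### 2.1. Random subsets

Let $F$ be a uniformly random $r$-subset of $\{1,\dots,n\}$, and put $q=r/n$. Let $\pi_s$ be the probability that $F$ contains a given $s$-set. The following elementary facts are used throughout:
$$
\pi_s\le q^s,\qquad \mathbb P(B\subset F\mid A\subset F)\le q^{|B\setminus A|},\qquad \pi_s=q^s(1-O(1/r))\ \text{ for fixed } s .
$$

**Lemma 2.1.** *Given $J$ disjoint sets of size $s$, the probability that $F$ contains none of them is at most $2\exp(-J(q/2)^s)$.*

*Proof.* The probability in question is nonincreasing in the size of the random subset. Let $F'$ contain each label independently with probability $q/2$. Markov's inequality gives $\mathbb P(|F'|\le r)\ge1/2$. Hence the probability for $F$ is at most twice that for $F'$, which equals $(1-(q/2)^s)^J$. □

For real numbers $(\alpha_s)_{s\in A}$, let $\mu_A$ be their mean and $V_A=\sum_{s\in A}|\alpha_s-\mu_A|$.

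**Lemma 2.2.** *For $2\le j\le|A|$, the expected maximum of $\alpha_s$ over a uniformly random $j$-subset of $A$ is at least $\mu_A+V_A/(2(|A|-1))$.*

*Proof.* It suffices to take $j=2$. Use $\max\{a,b\}=(a+b+|a-b|)/2$ and $\sum_{s'}|\alpha_s-\alpha_{s'}|\ge|A|\,|\alpha_s-\mu_A|$. □

### 2.2. The semigroup generated by two consecutive integers

For $t\ge2$, let $S_t=\{at+b(t+1)\mid a,b\in\mathbb Z_{\ge0}\}$, and let $\sigma_t(i)$ be the least element of $S_t$ that is at least $i$. A *hole* is a positive integer outside $S_t$.

Write $i=ut+v$ with $0\le v<t$. Then $i$ is a hole exactly when $u<v$, and in that case $\sigma_t(i)=(u+1)t$. The largest hole is $t^2-t-1$.

## 3. Problem statement

After an affine change of variable, the segment is $[0,1]$. For $1\le k\le n$ and $r=n-k$, the objective function of [1] is
$$
\mathcal H_{n,k}(p_1,\dots,p_n)=\mathbb E\Big[\max_{z\in[0,1]}\ \min_{i\notin F}|z-p_i|\Big].
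$$
It is invariant under relabeling, so we only consider *sorted* configurations, $p_1\le\dots\le p_n$. Uniqueness always refers to these. Three families will appear as minimizers.

(i) For $n=2m$, the *pair configuration* is
$$
p_{2j-1}=p_{2j}=\frac{2j-1}{n},\qquad 1\le j\le m .
$$

(ii) For $n=2m+1\ge5$ and $r\ge2$, the *interlaced configuration* has $p_{2j-1}=\frac{2j-1}{2m+2}$ for $1\le j\le m+1$ and, for $1\le j\le m$,
$$
p_{2j}=\frac{2j-1}{2m}\quad\text{if } r\ge3,\qquad\quad p_{2j}=\frac1{2m+2}+\frac{(j-1)m}{m^2-1}\quad\text{if } r=2 .
$$
In both cases $p_1\le p_2<p_3<\dots<p_{n-1}\le p_n$.

(iii) For $t\ge2$ and $n\ge4t^2$, the *semigroup configuration* $P^{(t)}$ is
$$
p_i=\frac{\sigma_t(i)-t/2}{n+1-t},\qquad p_{n+1-i}=1-p_i,\qquad 1\le i\le\frac{n+1}2 .
$$
For example,
$$
P^{(2)}=\tfrac1{n-1}(1,1,2,3,\dots,n-3,n-2,n-2),\qquad P^{(3)}=\tfrac1{2(n-2)}(3,3,3,5,9,9,11,13,\dots).
$$

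## 4. Analysis of the objective function

We express the cost through linear forms and derive a sufficient condition for unique optimality. It is convenient to let the length $L$ of the segment vary.

### 4.1. Windows

A *window* is a pair $(i,j)\ne(0,n+1)$ with $0\le i<j\le n+1$. Its *span* is $j-i$ and its *interior* is $\{i+1,\dots,j-1\}$. It is *open* if its interior is contained in $F$. Define
$$
W_{ij}(x,L)=\begin{cases}2x_j& i=0,\\ x_j-x_i&1\le i<j\le n,\\ 2(L-x_i)& j=n+1.\end{cases}
$$
Let $D_F(x,L)$ be the maximum of $W_{ij}(x,L)$ over open windows, and let $\Phi=\mathbb E D_F$.

For sorted $x\in[0,L]^n$, enlarging a window does not decrease $W_{ij}$. The maximal open windows correspond to the gaps left by the working sensors. Therefore
$$
\Phi(x,L)=2L\,\mathcal H_{n,k}(x/L). \tag{1}
$$

### 4.2. An optimality criterion

Fix a sorted candidate $(x,L)$ and a direction $(y,\ell)\in\mathbb R^n\times\mathbb R$. We call $W_{ij}(x,L)$ the *length* of the window and $W_{ij}(y,\ell)$ its *value*. An open window is *active* if its length is $D_F(x,L)$. Let $Z$ be the largest value of an active window, and set
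$$
\Delta(y,\ell)=\mathbb EZ-\frac{\Phi(x,L)}L\,\ell .
$$

**Lemma 4.1.** *Adding a real multiple of $(x,L)$ to $(y,\ell)$ does not change $\Delta$. If $\Delta(y,0)>0$ for all $y\neq0$ such that $x+y$ is sorted, then $x/L$ is the unique minimizer of $\mathcal H_{n,k}$.*

*Proof.* Adding $s(x,L)$ increases $Z$ by $sD_F(x,L)$ and $\ell$ by $sL$, which proves the first claim. The second follows from $D_F(x+y,L)\ge D_F(x,L)+Z$ and (1). □

### 4.3. Windows of the semigroup configuration

Take $L=n+1-t$ and $x=LP^{(t)}$. Lengths are invariant under the reflection $i\mapsto n+1-i$, so it suffices to describe windows away from the right endpoint.

**Lemma 4.2.** *The following hold for windows $(i,j)$ with $j\le n-t^2$.*

*(i) A window of span at most $t$ has length at most $t$. Equality holds for $(0,j)$ with $j\le t$. It also holds for $(i,i+t)$ if $i\in S_t$, or if both $i$ and $i+t$ are holes.*

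*(ii) The window $(i,i+t+1)$ has length $t+2$ if $i=0$, length $t+1$ if $i\in S_t\setminus\{0\}$, and length $t$ if $i$ is a hole. In the last case, $i+t+1$ is a hole or a multiple of $t$.*

*Proof.* In this range $x_i=\sigma_t(i)-t/2$. Thus $x_1=\dots=x_t=t/2$ and $x_{t+1}=t/2+1$, which settles the windows starting at $0$.

Since $S_t$ is closed under addition, $\sigma_t(i+t)\le\sigma_t(i)+t$, and the claims for $i\in S_t$ hold. Now let $i=ut+v$ be a hole, so that $\sigma_t(i)=(u+1)t$. If $i+t$ is a hole, it rounds to $(u+2)t$. The number $i+t+1=(u+1)t+(v+1)$ is a hole or equals $(u+2)t$, so it also rounds to $(u+2)t$. □

## 5. Characterization of the optimal deployment configurations

### 5.1. Proof strategy

We verify the hypothesis of Lemma 4.1 by classifying outcomes according to their long runs of drops. The contributions of single runs telescope to boundary terms. Outcomes with two runs decide between clusters and equal spacing.

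In Sections 5.2 and 5.3, implicit constants are absolute and $\ell=0$. There, $\alpha_s$ is the value of the window $(s-1,s+1)$, for $1\le s\le n$, and $\nu$ is the number of $s$ with $\{s,s+1\}\subset F$. A union bound gives
$$
\mathbb E\Big[\sum_{s\in F}|\alpha_s|;\ \nu\ge1\Big]\le(2q^2+nq^3)\sum_{s=1}^n|\alpha_s|\le\frac{3r^3}{n^2}\sum_{s=1}^n|\alpha_s| . \tag{2}
$$

### 5.2. Pairs are minimizers up to a sharp threshold

**Theorem 5.1.** *There is an absolute constant $C$ such that, for even $n\ge C$, the pair configuration*

*(i) is the unique minimizer of $\mathcal H_{n,n-r}$ if $2\le r\le(8n)^{1/4}-C$;*

*(ii) is not a minimizer of $\mathcal H_{n,n-r}$ if $(8n)^{1/4}+C\le r\le n-1$.*

*Proof.* Let $n=2m$, $L=n$, and $x_{2j-1}=x_{2j}=2j-1$. Define
$$
J_0=\{1\le j<m\mid 2j-1,2j\in F\},\qquad J_1=\{1\le j<m\mid 2j,2j+1\in F\}.
$$
These two random sets have the same distribution. Let $\xi$ count the subsets of $F$ among $\{1,2\}$, $\{n-1,n\}$, and the triples of consecutive labels. Then $\mathbb E\xi=O(r^3/n^2)$.

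*Step 1) Two lower bounds for the main term.* Let $y\ne0$ with $x+y$ sorted, so that $d_j=y_{2j}-y_{2j-1}\ge0$. Put
$$
M=\sum_{s=1}^n|\alpha_s|,\qquad \bar d=\frac1m\sum_{j=1}^md_j,\qquad \theta=\mathbb E\max_{s\in F}\alpha_s .
$$
Summing along the even labels from the left, and along the odd labels from the right, shows that $\|y\|_\infty\le M$. Moreover,
$$
\sum_s\alpha_s=d_1+d_m\ge0,\qquad d_{j+1}-d_j=\alpha_{2j+1}-\alpha_{2j}. \tag{3}
$$
The mean of the $\alpha_s$ is thus nonnegative, and Lemma 2.2 gives $\theta\ge M/(2n)>0$.

Summation by parts and (3) give
$$
2\bar d=d_1+d_m+\sum_{j<m}\Big(1-\frac{2j}m\Big)(d_{j+1}-d_j)=\sum_sw_s\alpha_s,
$$
where $w_1=w_n=1$, $w_{2j}=2j/m$, and $w_{2j+1}=2-2j/m$ for $1\le j<m$. Order the labels by increasing $w_s$, breaking ties arbitrarily. Label $s$ has rank $w_sn/2+O(1)$. It is therefore the higher-ranked member of a uniformly random pair with probability $w_s/n+O(n^{-2})$. Choosing the pair inside $F$ yields $\theta\ge2\bar d/n-O(M/n^2)$. Hence
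$$
M\le2n\theta,\qquad \bar d\le(n/2+O(1))\,\theta . \tag{4}
$$

*Step 2) Proof of (i).* Let $f(J)=\max_{j\in J}d_j$, with $f(\emptyset)=0$. Suppose that $\xi=0$. There are three cases.

- If $\nu=0$, then $Z\ge\max_{s\in F}\alpha_s$.
- If $J_0\ne\emptyset$, the windows $(2j-2,2j+1)$ with $j\in J_0$ are active. They have length $4$ and value $\alpha_{2j-1}+\alpha_{2j}-d_j$.
- If $J_0=\emptyset\ne J_1$, the windows $(2j-1,2j+2)$ with $j\in J_1$ are active. They have length $2$ and value $\alpha_{2j+1}+d_j$.

In all three cases,
$$
Z\ge\max_{s\in F}\alpha_s+f(J_1)-f(J_0)-f(J_1)1_{\{J_0\ne\emptyset\}}-2\cdot1_{\{\nu\ge1\}}\sum_{s\in F}|\alpha_s| .
$$
Every term is $O(M)$, so the event $\xi\ge1$ contributes an error $O(Mr^3/n^2)$. We have $\mathbb Ef(J_1)=\mathbb Ef(J_0)$. When $\xi=0$, the pairs recorded by $J_0$ and $J_1$ are disjoint, so
$$
\mathbb E[f(J_1);\ J_0\ne\emptyset,\ \xi=0]\le m^2q^4\bar d .
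$$
Using (2) and (4), we obtain
$$
\mathbb EZ\ge\theta-\frac{r^4}{4n^2}\bar d-O\Big(\frac{r^3}{n^2}\Big)M\ge\theta\Big(1-\frac{r^4+O(r^3)}{8n}\Big).
$$
This is positive in the range of (i) if $C$ is large, and Lemma 4.1 applies.

*Step 3) Proof of (ii) for $r\le n^{3/5}$.* Put $\omega=\mathbb P(J_0\neq\emptyset)\le nq^2$ and $\omega'=\mathbb P(J_0\ne\emptyset,\,J_1\ne\emptyset)$. The pair configuration has $\Phi\ge2+2\omega$ with $L=n$.

For $P^{(2)}$, scaled to $L=n-1$, we have $D_F\le2+1_{\{J_0\cup J_1\ne\emptyset\}}+O(\xi)$. Hence its value of $\Phi$ is at most $2+2\omega-\omega'+O(r^3/n^2)$. By (1), there is an absolute constant $C'$ such that $P^{(2)}$ is strictly better whenever
$$
\omega'>\frac2n+C'\frac{r^3}{n^2}. \tag{5}
$$

Let $\lambda=r^2/n$, $a=|J_0|$, and $b=|J_1|$. We have $1_{\{ab\ge1\}}\ge ab-\binom a2b-a\binom b2\ge ab-\binom\nu3$. Therefore
$$
\omega'\ge(m-1)(m-3)\pi_4-O(n^3q^6+n^2q^5+nq^4)\ge\frac{\lambda^2}4\big(1-O(\lambda+1/r)\big).
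$$
Thus (5) holds if $r^4(1-O(\lambda+1/r))>8n$. This is the case for $(8n)^{1/4}+C\le r\le n^{1/3}$, where $\lambda\le1/r$. It is also the case for $n^{1/3}\le r\le c\sqrt n$ with $c$ small.

For $c\sqrt n\le r\le n^{3/5}$, monotonicity in $r$ bounds $\omega'$ below by a positive constant. The right side of (5) is $O(n^{-1/5})$, so (5) holds again.

*Step 4) Proof of (ii) for $r>n^{3/5}$.* Move sensors $1$ and $2$ to the right by a small $\eta>0$. Only the windows $(0,1)$ and $(0,2)$ grow, and they are active only on the event $\mathcal A_0$ that every pair has a working sensor. Let $\mathcal A_1$ be the event that all active windows start at $1$ or $2$. Then $\Phi$ changes by at most $\eta(2\mathbb P(\mathcal A_0)-\mathbb P(\mathcal A_1))$.

If $k<m$, then $\mathcal A_0$ is impossible. On the other hand, $\mathcal A_1$ occurs when the working sensors are the first one and the last $k-1$.

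If $k\ge m$, then $q\le1/2$. Lemma 2.1 gives $\mathbb P(\mathcal A_0)\le2\exp(-n^{1/5}/8)$. Let $K=\lceil\log_2(4n)\rceil$ and condition on $\{3,\dots,8K+2\}\subset F$, an event of probability at least $n^{-8K}$. With conditional probability at least $1/2-n2^{-K}\ge1/4$, sensor $1$ works and no $K$ consecutive labels above $8K+2$ are dropped. Then one maximal open window starts at $1$ or $2$ and has length at least $8K$, while the others have length at most $2K$. Thus $\mathbb P(\mathcal A_1)\ge\exp(-O(\log^2n))$.

In both cases the cost strictly decreases for large $n$. □

### 5.3. Interlaced grids are minimizers for odd networks with few drops

**Theorem 5.2.** *There is an absolute constant $c>0$ such that, if $n$ is odd, $r\ge2$, and $r^42^r\le cn$, then the interlaced configuration is the unique minimizer of $\mathcal H_{n,n-r}$.*

*Proof.* Let $n=2m+1$ and $L=1$. Let $\mathcal E$ be the set of even labels. Let $\mathcal L$ be the set of odd labels, with $1$ and $n$ removed if $r=2$.

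The windows $(s-1,s+1)$ with $s\in\mathcal L$ have a common length greater than $1/(m+1)$. Those with $s\notin\mathcal L$ have length $1/(m+1)$, and so do $(0,1)$ and $(n,n+1)$. No window of span one is longer than $1/(m+1)$.

Given $y\ne0$, put $\alpha_0=2y_1$, $\alpha_{n+1}=-2y_n$, and $M=\sum_{s=0}^{n+1}|\alpha_s|\ge\|y\|_\infty$. Telescoping gives
$$
\frac{\alpha_1+\alpha_n}2+\alpha_3+\alpha_5+\dots+\alpha_{n-2}=0,\qquad \frac{\alpha_0+\alpha_{n+1}}2+m\mu_{\mathcal E}=0 . \tag{6}
$$

*Step 1) Removal of adjacent drops.* Let $X=|F\cap\mathcal L|$. Let $Z_0$ be the maximum of $\alpha_s$ over $F\cap\mathcal L$ if $X\ge1$, and over $F\cup\{0,n+1\}$ if $X=0$.

If $\nu=0$, then $Z\ge Z_0$. If $\nu=1$ and $\{s,s+1\}\subset F$ with $3\le s\le n-3$, then $(s-1,s+2)$ is the only active window. In these cases,
$$
Z\ge Z_01_{\{\nu=0\}}+\sum_{s=3}^{n-3}(y_{s+2}-y_{s-1})1_{\{s,s+1\in F\}} .
$$
Both sides are always $O((1+\nu)M)$. The other outcomes therefore contribute an error $O(q^2+\mathbb E[\nu(\nu-1)])M=O(Mr^4/n^2)$.

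The expectation of the sum telescopes to $O(q^2M)$. If $X=0$ and $\nu\ge1$, then $F$ contains $\{1,2\}$ or $\{n-1,n\}$. Together with (2), this gives $\mathbb E[|Z_0|;\nu\ge1]=O(Mr^3/n^2)$. Hence
$$
\mathbb EZ\ge\mathbb EZ_0-O(Mr^4/n^2). \tag{7}
$$

*Step 2) Outcomes with $F\subset\mathcal E$.* These have total probability $2^{-r}(1+O(r^2/n))$. Let $z=\mathbb E[Z_0\mid F\subset\mathcal E]$. Then $z\ge\alpha_0$, $z\ge\alpha_{n+1}$, and $z\ge\mu_{\mathcal E}+V_{\mathcal E}/(2m)$ by Lemma 2.2. By (6),
$$
(m+1)z=m(z-\mu_{\mathcal E})+\tfrac12(z-\alpha_0)+\tfrac12(z-\alpha_{n+1}).
$$
All three terms are nonnegative. It follows that $z\ge0$, and that $V_{\mathcal E}$, $m|\mu_{\mathcal E}|$, $|\alpha_0|$, and $|\alpha_{n+1}|$ are $O(nz)$. Thus, for an absolute $c_1>0$,
$$
\mathbb E[Z_0;F\subset\mathcal E]\ge\frac{c_12^{-r}}n\sum_{\substack{0\le s\le n+1\\ s\text{ even}}}|\alpha_s| . \tag{8}
$$

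*Step 3) The other outcomes.* Lemma 2.2 gives
$$
\mathbb E[Z_0;X\ge1]\ge\mathbb P(X\ge1)\mu_{\mathcal L}+\mathbb P(X\ge2)\frac{V_{\mathcal L}}{2m}. \tag{9}
$$

Suppose that $r\ge3$. By (6), $2m\mu_{\mathcal L}=(\alpha_1-\mu_{\mathcal L})+(\alpha_n-\mu_{\mathcal L})$. The positive deviations from the mean total $V_{\mathcal L}/2$, and so do the negative ones. Hence $|\mu_{\mathcal L}|\le V_{\mathcal L}/(4m)$ and $\sum_{\mathcal L}|\alpha_s|\le2V_{\mathcal L}$. The right side of (9) is at least
$$
\frac{V_{\mathcal L}}{4m}\big(1-\mathbb P(X=0)-2\mathbb P(X=1)\big)\ge\frac{V_{\mathcal L}}{4m}\Big(1-\frac{2r+1}{2^r}-O\Big(\frac{r^2}n\Big)\Big),
$$
and $(2r+1)2^{-r}\le7/8$.

Suppose that $r=2$. Then $\mu_{\mathcal L}=-(\alpha_1+\alpha_n)/(n-3)$, $\mathbb P(X\ge1)=3/4+O(1/n)$, and $\mathbb P(X=2)=1/4+O(1/n)$. Each outcome $\{1,e\}$ with $e\in\mathcal E$ has probability $1/(nm)$ and satisfies $Z_0\ge\alpha_1^+-|\alpha_e|$. The same holds with $n$ in place of $1$. The outcome $\{1,n\}$ contributes $O(M/n^2)$. Since $\alpha^+-3\alpha/4\ge|\alpha|/4$, adding these outcomes to (9) gives at least
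$$
\frac{|\alpha_1|+|\alpha_n|}{4n}+\mathbb P(X=2)\frac{V_{\mathcal L}}{2m}-O(M/n^2).
$$
Also, $\sum_{\mathcal L}|\alpha_s|\le V_{\mathcal L}+|\alpha_1|+|\alpha_n|$.

In both cases, for an absolute $c_2>0$,
$$
\mathbb E[Z_0;F\not\subset\mathcal E]\ge\frac{c_2}n\sum_{s\text{ odd}}|\alpha_s|-O(M/n^2).
$$
With (7) and (8), this gives $\mathbb EZ\ge(M/n)\big(c_32^{-r}-O(r^4/n)\big)$ for an absolute $c_3>0$. The bound is positive if $c$ is small, and Lemma 4.1 applies. □

### 5.4. Semigroup configurations are minimizers for many drops

The hypotheses of the next result say that runs of $t-1$ drops are plentiful, while runs of $t$ drops are rare.

**Theorem 5.3.** *For each integer $t\ge2$ and each $\varepsilon>0$, there is a constant $C$ with the following property. Let $n\ge C$ and*
$$
n(r/n)^{t-1}\ge C\log n,\qquad n(r/n)^t\le1/C .
$$
*If $t=2$ and $n$ is even, assume also that $r^4\ge(8+\varepsilon)n$. Then $P^{(t)}$ is the unique minimizer of $\mathcal H_{n,n-r}$.*

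*Proof.* If no $C$ worked, there would be a sequence of counterexamples along which
$$
n\to\infty,\qquad nq^{t-1}/\log n\to\infty,\qquad \lambda:=nq^t\to0 .
$$
We show that the conclusion eventually holds along any such sequence. Implicit constants depend only on $t$ and $\varepsilon$, and all estimates are uniform in the direction $(y,\ell)$.

Note that $r\to\infty$, $q=o(\lambda)$, and $n\lambda\to\infty$. If $t\ge3$, then $nq^2\ge nq^{t-1}\ge1$, so $n\lambda^2\ge(nq^{t-1})^2\to\infty$.

*Step 1) Notation and normalization.* Let $L=n+1-t$ and $x=LP^{(t)}$. Call a window *tight* if it has span at most $t$ and length exactly $t$. For $0\le i\le n-t$, let $A_i$ be the event that $(i,i+t+1)$ is open, and let $\nu=\sum_i1_{A_i}$. Call $i$ *regular* if this window has length $t+1$, and *flat* if it has length $t$. Let $R$ be the set of regular indices.

By Lemma 4.2, the indices outside $R$ are $0$, $n-t$, and $O(1)$ flat ones. Each $i$ in $I=\{t^2,\dots,n-2t^2\}$ is regular, and $(i,i+t)$ is tight for such $i$. There are only $O(1)$ other tight windows. Since $t\le D_F\le t+O(\nu)$, we have
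$$
n\Phi(x,L)/L=t+o(1). \tag{10}
$$

Choose $\delta\to0$ with $\delta nq^{t-1}/\log n\to\infty$. Start from a nonzero direction whose last coordinate is zero. Add a multiple of $(x,L)$ so that the $\lceil\delta n\rceil$-th largest value of a tight window becomes zero. The resulting direction $(y,\ell)$ is nonzero. By Lemma 4.1, it suffices to prove that $\Delta(y,\ell)>0$.

Let $b_i$ be the value of $(i,i+t+1)$. Put $y_0=0$, $y_{n+1}=\ell$, and $y_i'=\ell-y_{n+1-i}$. Define
$$
N=\sum_{(i,j)\text{ tight}}W_{ij}(y,\ell)^+,\qquad \gamma=\frac1{n^2}\sum_{\substack{i,j\in R\\ i<j}}|b_i-b_j|,\qquad T=\sum_{i=0}^n|y_{i+1}-y_i|>0,
$$
$$
U=\sum_{i=1}^{t+1}(|y_i|+|y_i'|)+\sum_{i\text{ flat}}|b_i|,\qquad \Lambda=y_{t+1}-\sum_{i=1}^ty_i+\sum_{i\text{ hole}}b_i^- .
$$
Let $\Lambda'$ be $\Lambda$ evaluated at the reflected direction $(y',\ell)$. Finally, let $\beta_i=b_i^+$ for flat $i$, and $\beta_i=b_i$ otherwise. Telescoping $\sum_ib_i$ gives
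$$
\sum_i\beta_i=(t+1)\ell+\Lambda+\Lambda',\qquad \Big|\sum_ib_i\Big|\le(t+1)|\ell|+U,\qquad \sum_{i\notin R}|b_i|\le2U . \tag{11}
$$

*Step 2) Outcomes with no run of $t$ drops.* Let $\mathcal G$ be the event that some tight window of nonnegative value is open. At least $\delta n$ tight windows have nonnegative value. Restricting to a suitable residue class modulo $t$ in $I$ leaves at least $\delta n/(2t)$ of them, with disjoint interiors. By Lemma 2.1, $\mathbb P(\mathcal G^c)$ decays faster than any power of $n$.

Let $Y$ be the largest positive value of an open tight window, or zero if there is none. We claim that
$$
\mathbb E[Y;\nu=0]\ge\frac N{9\delta n}. \tag{12}
$$
Let $X$ count the open tight windows of positive value. If $X\ge1$, then $Y$ is at least the sum of their values divided by $X$.

Fix a tight window of positive value. Enlarge its interior, if necessary, to $t-1$ consecutive labels, and condition on these being in $F$. At most $\delta n$ tight windows have positive value, so the conditional mean of $X$ is at most $\delta nq^{t-1}+O(1)$. The conditional mean of $\nu$ is at most $\lambda+O(q)=o(1)$. By Markov's inequality, with conditional probability at least $1/2$ we have both $\nu=0$ and $X\le4\delta nq^{t-1}$. Summing over the windows gives $\mathbb E[Y;\nu=0]\ge N\pi_{t-1}/(8\delta nq^{t-1})$, which implies (12).

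*Step 3) Expansion to second order.* Define
$$
\widetilde Z=Y1_{\{\nu=0\}}+\sum_i\beta_i1_{A_i}-\sum_{\substack{i,j\in R\\ i<j}}\min\{b_i,b_j\}1_{A_i\cap A_j}.
$$
An open window of span greater than $t+1$ contains two open windows of span $t+1$ with overlapping interiors. Hence, by Lemma 4.2, $Z\ge\widetilde Z$ on $\mathcal G$ if $\nu\le1$. The same holds if $\nu=2$ and the two windows are regular with disjoint interiors. We bound the expectation of $(\widetilde Z-Z)^+$ on the remaining outcomes.

(a) On $\mathcal G^c$, both $Z$ and $\widetilde Z$ are $O(n^2T)$. The error is $o(\lambda^2T/n)$.

(b) Let $\mathcal B$ be the event that $\nu\ge3$, or that $\nu=2$ with overlapping interiors. Put $\tau_i=\sum_{s=i}^{i+t}|y_{s+1}-y_s|$. On $\mathcal G$, either $D_F=t$ and $Z\ge0$, or an active window is a union of open windows of span $t+1$. In both cases $Z\ge-2\sum_i\tau_i1_{A_i}$. On $\mathcal B$ we also have $\widetilde Z\le2\nu\sum_i\tau_i1_{A_i}$.

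Use $\nu\le3\binom{\nu-1}2$ for $\nu\ge3$, and classify triples of windows by their overlaps. This gives
$$
\mathbb E[\nu;A_i\cap\mathcal B]=O(n^2q^{3t}+nq^{2t+1}+q^{t+1})=O(q^t(\lambda^2+q))=o(\lambda^2/n).
$$
Since $\sum_i\tau_i\le(t+1)T$, the error is again $o(\lambda^2T/n)$.

(c) In the last case, $\mathcal G$ holds and exactly two events $A_i,A_j$ occur, with disjoint interiors and $i\notin R$. Then $\widetilde Z-Z\le2(|b_i|+|b_j|)$. By (11), the error is
$$
O(q^{2t}(nU+T))=O(\lambda^2U/n)+o(\lambda^2T/n).
$$

It remains to compute $\mathbb E\widetilde Z$. We have $\mathbb P(A_i)=\pi_t$. Replacing every $\mathbb P(A_i\cap A_j)$ by $\pi_{2t}$ affects only overlapping windows and costs $O(q^{t+1}T)=o(\lambda^2T/n)$. Furthermore, by (11),
$$
-\sum_{\substack{i,j\in R\\ i<j}}\min\{b_i,b_j\}=\frac{n^2\gamma}2-\frac{|R|-1}2\sum_{i\in R}b_i=\frac{n^2\gamma}2+O(n(U+|\ell|)).
$$
Combining these estimates with (10)–(12), we obtain
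$$
n\Delta\ge\frac N{9\delta}-t\ell+\Big(\frac12-o(1)\Big)n\lambda^2\gamma+n\pi_t(\Lambda+\Lambda')-o(|\ell|)-O(\lambda^2U)-o(\lambda^2T). \tag{13}
$$

*Step 4) Bounds on $\ell$.* This step and the next two are deterministic. For $i\in I$, let $a_i=y_{i+t}-y_i$. We have the identity
$$
\sum_{s=0}^{t-1}b_{i+s}=\sum_{s=0}^ta_{i+s}.
$$
Take an interval $J\subset I\setminus\{\max I\}$ whose size is a multiple of $t$ and at least $n/2$. The identity gives $\sum_{j\in J}b_j\le2N$. Hence $|J|\,b_i^+\le2N+\sum_{j\in J}|b_i-b_j|$. Summing over $i\in R$ gives
$$
B:=\sum_{i\in R}b_i^+\le4N+4n\gamma . \tag{14}
$$

If a label $i$ is reached from $0$ by a chain of tight windows, then $y_i\le N$. By Lemma 4.2(i), this applies to all holes and to the multiples of $t$ up to $n-t^2$.

Let $i\in\{t,t+1\}$, and choose $0\le h<t$ with $i+h\equiv n+1\pmod t$. For $j\in[n/3,2n/3]$ with $j\equiv i\pmod t$, form a chain from $i$ to $n+1$ as follows. Take steps of span $t$ up to $j$, then $h$ steps of span $t+1$, and then steps of span $t$. The steps of span $t$ are tight, by Lemma 4.2(i) and its reflection. Therefore
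$$
\ell-y_i\le N+\sum_{s=0}^{h-1}b^+_{j+s(t+1)} .
$$
Average over $j$ and use (14). Since $y_t\le N$, we get
$$
\ell^+=O(N+\gamma),\qquad y_{t+1}^-=O(N+|\ell|+\gamma). \tag{15}
$$

For $t=2$ we need sharper bounds. If $n$ is odd, then $h=0$ for $i=2$, and so $\ell^+\le2N$. If $n$ is even, then $y_i\le N$ for even $i\in I$ and, by reflection, $y_i\ge\ell-N$ for odd $i\in I$. Thus, apart from $O(1)$ indices, $b_i\ge\ell-2N$ for even $i$ and $b_i\le-(\ell-2N)$ for odd $i$. Counting pairs of opposite parity gives $\gamma\ge(\frac12-o(1))(\ell-2N)^+$, that is,
$$
\ell^+\le2N+(2+o(1))\gamma . \tag{16}
$$

*Step 5) The boundary terms.* Put
$$
\Lambda_0=\sum_{i=1}^{t+1}|y_i|+\sum_{i\text{ hole}}b_i^-=\Lambda+2y_{t+1}^-+2\sum_{i=1}^ty_i^+ .
$$
By Step 4, $\Lambda_0\le\Lambda+O(N+|\ell|+\gamma)$.

A hole $i=ut+v$ is reached from $v-u\in\{1,\dots,t-1\}$ by $u$ steps of span $t+1$, each starting at a hole. Hence $y_i\ge-\Lambda_0$. Also $y_{i+t+1}\le N$, because $i+t+1$ is a hole or a multiple of $t$. Thus $b_i^+\le N+\Lambda_0$ for every hole $i$.

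The same argument applies to the reflected direction. Adding the two, we find a constant $c_1>0$ such that
$$
\Lambda+\Lambda'\ge c_1U-O(N+|\ell|+\gamma). \tag{17}
$$

*Step 6) The total variation.* By (11),
$$
\sum_i|b_i|=2\sum_ib_i^+-\sum_ib_i=O(B+U+|\ell|).
$$
Each label is reached from $\{1,\dots,t+1\}$ by steps of span $t+1$, so $\|y\|_\infty$ satisfies the same bound. Next,
$$
\sum_{i\in I}|a_i|=2\sum_{i\in I}a_i^+-\sum_{i\in I}a_i\le2N+2t\|y\|_\infty .
$$
All but $O(1)$ increments of $y$ have the form $y_{i+t+1}-y_{i+t}=b_i-a_i$ with $i\in I$. With (14), it follows that
$$
T=O(N+|\ell|+n\gamma+U). \tag{18}
$$

*Step 7) Conclusion.* We claim that, for some fixed $\eta>0$ and all late terms of the sequence,
$$
\frac N{9\delta}-t\ell+\Big(\frac12-o(1)\Big)n\lambda^2\gamma\ge\eta\,(N+|\ell|+n\lambda^2\gamma). \tag{19}
$$
Indeed, $\delta\to0$ and $-t\ell\ge\eta|\ell|-(t+\eta)\ell^+$ for $\eta\le t$. It remains to absorb $\ell^+$.

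- If $t\ge3$, use (15) and $n\lambda^2\to\infty$.
- If $t=2$ and $n$ is odd, use $\ell^+\le2N$.
- If $t=2$ and $n$ is even, use (16) and $n\lambda^2=r^4/n\ge8+\varepsilon$. Choose $\eta$ so that $(\frac12-\eta)(8+\varepsilon)>2(2+\eta)$.

Insert (17) and (19) into (13). Since $n\pi_t\sim\lambda\to0$ and $\lambda=o(n\lambda^2)$, there is a constant $c_2>0$ such that
$$
n\Delta\ge c_2(N+|\ell|+n\lambda^2\gamma+\lambda U)-o(\lambda^2T).
$$
By (18), the first term is at least a positive constant times $\lambda^2T$. Therefore $\Delta>0$. □

**Corollary 5.4.** *Fix $\kappa\in(0,1)$ such that $\kappa\ne1/4$ and $1/(1-\kappa)$ is not an integer. Put $r=\lfloor n^\kappa\rfloor$ and $t=\lceil1/(1-\kappa)\rceil$. For all sufficiently large $n$, the unique minimizer of $\mathcal H_{n,n-r}$ is the pair configuration if $n$ is even and $\kappa<1/4$, and is $P^{(t)}$ otherwise.*

*Proof.* The quantity $nq^{t-1}$ grows as a positive power of $n$, and $nq^t\to0$. Apply Theorem 5.1(i) or Theorem 5.3. □

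**Remark 5.5** *(The clustering conjecture).* The conjecture of [1] places $m$ clusters at the points $(2j-1)/(2m)$. The first occupied point then lies at half the common spacing from the endpoint. In $P^{(t)}$, it lies at $t/2\ge1$ times the central spacing. Theorem 5.3 therefore rules out every choice of the number and sizes of the clusters. For instance, the conjecture fails at $r=\lfloor n^{1/3}\rfloor$ for all large $n$. •

## 6. Conclusions

In a large even network, pairing stays optimal well beyond a single drop, and it stops being optimal at $(8n)^{1/4}+O(1)$ drops. In the ranges of Theorem 5.3, clusters remain only near the endpoints, where the semigroup generated by $t$ and $t+1$ fixes their sizes and positions.

We have not computed the constants. The exact minimizers remain to be found in the transition ranges: near $(8n)^{1/4}$ for even $n$, at order $\log n$ for odd $n$, and between orders $n^{1-1/t}$ and $n^{1-1/t}(\log n)^{1/t}$. Closed forms for $r=n^{1-o(1)}$ with $k\ge4$, and for higher-dimensional regions, are also outside the present results.
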